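# DYNAMIC PROGRAMMING AND STOCHASTIC GAMES WITHOUT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

Decision processes and zero-sum stochastic games with countably many states are studied under one hypothesis on the rewards: however the system is controlled, the series of expected discounted rewards converges. The convergence need be neither absolute nor uniform. Every such model is proved equivalent, policy by policy, to one whose payoff is the almost sure limit of a bounded function of the state. For games with finite action sets we deduce that the value exists and that both players have ε-optimal Markov strategies. When the discount factor is less than one, both have ε-optimal stationary strategies for any given initial state.

**1. Introduction.** The theory of discounted sequential decisions was built for bounded rewards, and its extensions to unbounded rewards impose conditions on their size, sign or drift. This paper asks what remains true if one assumes only that the objective is defined.

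Shapley [18] proved that finite discounted games have a value and optimal stationary strategies. Blackwell [2] developed the one-player theory for bounded rewards. Harrison [6] allowed unbounded rewards whose expected one-step change is bounded, and Lippman [10] used weighted norms. Van Nunen and Wessels [19] combined these two devices, a translation and a change of scale. Games with unbounded rewards were treated under growth conditions by Wessels [21] and by Jaśkiewicz and Nowak [7]. The general one-player theory, surveyed by Feinberg [5], assumes that the positive parts of the rewards have a finite expected sum. A separate line of work takes the payoff to be the expectation of a function of the whole play. Maitra and Sudderth [11] and Martin [12] treat bounded functions, and the recent paper [15] considers unbounded ones.

Harrison's condition is unusual in that it permits large gains and losses to cancel. The series of expected rewards converges, although the total reward along the path need not be integrable. We take this convergence, which is a conclusion of his Theorem 2, as our only assumption.

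Our first result (Theorem 6) is that a translation and a change of scale always reduce the model to a bounded one. The reduced model has the original states and actions and two absorbing states. Its payoff is the limit along the path of a function $F$ of the state, with $0\le F\le1$, and this limit exists almost surely under every policy. It is thus a gambling problem in the sense of Dubins and Savage [4].

Our central result (Theorems 8 and 10) is that Shapley's theorem, with ε-optimality in place of optimality, needs no growth condition. A discounted game with countably many states and finite action sets has a value and ε-optimal stationary strategies whenever its payoff is defined and finite. Without discounting the value still exists, and Markov strategies suffice. Examples show that "ε-optimal" cannot be improved to "optimal", that stationarity requires discounting, and that convergence cannot be dropped. They also show that the payoff need not be the expectation of any function of the play, so that determinacy theorems for such functions do not apply to the given game.

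Section 3 makes the change of scale, which is a similarity transformation of the kind used by Veinott [20]. It leaves a payoff at infinity which appears to depend on the policy. Section 4 removes this dependence. Problems of this sort are often handled by medial limits, which require extra set-theoretic axioms (see Nutz [14]). We use instead a transfinite sequence of excessive functions, modeled on Hausdorff's difference hierarchy [8, Section 22]. Sections 5 and 6 treat games. Once Theorem 6 is known, the existence of the value could be quoted from [11]. In that generality, however, Markov strategies are inadequate even for one player (Kiefer, Mayr, Shirmohammadi and Totzke [9]). We therefore argue directly, perturbing the value by a sum of squares in the spirit of Borwein and Preiss [3].

**2. Definitions and assumptions.** The state space $S$ and the action sets $A_s$ are countable and nonempty. Action $a$ in state $s$ earns the real reward $r(s,a)$ and leads to state $t$ with probability $p(t\mid s,a)$. The discount factor satisfies $0<\beta\le1$.

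A policy $\pi$ assigns to each history $h=(s_1,a_1,\dots,s_n)$ a distribution $\pi(\cdot\mid h)$ on $A_{s_n}$. As in [6], the state, action and history at time $n$ are written $\sigma_n$, $\alpha_n$ and $\eta_n$. Put

$$V_n(\pi)(s)=\sum_{i=1}^n\beta^{i-1}E^\pi_s\,r(\sigma_i,\alpha_i).$$

ASSUMPTION A. For every policy $\pi$ and initial state $s$, each $r(\sigma_i,\alpha_i)$ is integrable, and $V(\pi)(s)=\lim_nV_n(\pi)(s)$ exists and is finite.

The model is a *game* if $A_s=I_s\times J_s$ with $I_s$ and $J_s$ finite. Knowing the history, player I chooses from $I_s$ and player II simultaneously chooses from $J_s$. A pair $(\mu,\nu)$ of behavior strategies is thus a policy whose distributions are products. Player I maximizes $V(\mu,\nu)$ and player II minimizes it. A strategy is Markov if its mixed action depends only on the time and the current state, and stationary if it depends only on the current state.

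ASSUMPTION B. The model is a game, and the requirements of Assumption A hold for all policies of the form $(\mu,\nu)$.

Assumption A is in force in Sections 3 and 4, and Assumption B in Sections 5 and 6. Lemma 1 shows that B implies A.

We write $(a,\pi)$ for the policy which takes action $a$ and then starts $\pi$ afresh, and $\pi[h]$ for the continuation of $\pi$ after history $h$. A policy may be specified separately for each initial state. We also use two forms of Kuhn's theorem [1]. Every policy is equivalent to a mixture of non-randomized policies. A countable mixture of policies, or of strategies of one player, is equivalent to a single policy or strategy.

**3. The returns can be normalized.**

LEMMA 1. (a) *Under Assumption A, $\sup_{n,\pi}|V_n(\pi)(s)|<\infty$ for each $s$.* (b) *Assumption B implies Assumption A.*

PROOF. (a) Take any sequence of policies $\pi_k$. For a probability vector $\lambda$, the series $\sum_k\lambda_kV_n(\pi_k)(s)$ converges absolutely to the $n$-period return of the mixture. Hence it defines a bounded linear functional of $\lambda\in\ell^1$, and these functionals are pointwise bounded in $n$. The uniform boundedness principle gives $\sup_{n,k}|V_n(\pi_k)(s)|<\infty$. Since the sequence was arbitrary, (a) follows.

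(b) For fixed $\nu$, the same argument bounds $V_n(\mu,\nu)(s)$ over $(n,\mu)$. Applying it again to mixtures of strategies $\nu_k$, with the functionals indexed by $(n,\mu)$, gives a bound over $(n,\mu,\nu)$. In the same way $E_s^{\mu,\nu}|r(\sigma_i,\alpha_i)|$ is bounded over $(\mu,\nu)$ for each $i$. Every policy is a mixture of non-randomized policies, and each of those is a pair of strategies. Fubini's theorem and bounded convergence now give Assumption A. ∎

By Lemma 1 the functions

$$L=\inf_\pi V(\pi),\qquad U=\sup_\pi V(\pi),\qquad W=U-L$$

are finite. They replace the explicit bounds which define Harrison's space of return functions.

The usual recursion for $V$ may fail, because the limit in $n$ need not commute with the sum over successor states. The next lemma shows that it does commute for differences of returns.

LEMMA 2. *There are numbers $\ell(s,a)$ such that, for every $\pi$,*

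$$V(a,\pi)(s)=\ell(s,a)+\beta\sum_tp(t\mid s,a)\,[V(\pi)(t)-L(t)].\tag{1}$$

*They satisfy $\ell(s,a)\ge L(s)$ and $\ell(s,a)+\beta\sum_tp(t\mid s,a)W(t)\le U(s)$.*

PROOF. We use the Hahn–Schur theorem [17]: if $x_n\in\ell^1(S)$ and $\sum_{t\in D}x_n(t)$ has a finite limit for every $D\subset S$, then $x_n$ converges in $\ell^1(S)$. Given $\pi$ and $\pi'$, put

$$x_n(t)=\beta p(t\mid s,a)\,[V_n(\pi)(t)-V_n(\pi')(t)].$$

This is summable by the integrability in Assumption A. Let $\pi_D$ follow $\pi$ from initial states in $D$ and $\pi'$ from the others. Then

$$\sum_{t\in D}x_n(t)=V_{n+1}(a,\pi_D)(s)-V_{n+1}(a,\pi')(s),$$

which converges. Therefore

$$V(a,\pi)(s)-V(a,\pi')(s)=\beta\sum_tp(t\mid s,a)\,[V(\pi)(t)-V(\pi')(t)],$$

with absolute convergence. Taking $\pi'$ with $V(\pi')\le L+1$ shows that the series in (1) converges. The last display then shows that the number $\ell(s,a)$ defined by (1) does not depend on $\pi$. The two inequalities follow by choosing $V(\pi)$ uniformly close to $L$ and to $U$. ∎

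Let $\tilde S$ be $S$ together with two absorbing states $\top$ and $\bot$, each having one action. When $W(s)>0$ define

$$\tilde p(t\mid s,a)=\frac{\beta p(t\mid s,a)W(t)}{W(s)}\quad(t\in S),\qquad \tilde p(\top\mid s,a)=\frac{\ell(s,a)-L(s)}{W(s)}.\tag{2}$$

By Lemma 2 these numbers are nonnegative and have sum at most one. The remaining probability goes to $\bot$. When $W(s)=0$, all of it goes to $\bot$.

The same policies serve for the law of motion $\tilde p$. We write $\tilde P^\pi_s$ and $\tilde E^\pi_s$ for the resulting probabilities and expectations, omitting the indices when they are clear, and we put $\tilde P_af(s)=\sum_t\tilde p(t\mid s,a)f(t)$. The words "almost surely" always refer to $\tilde P^\pi_s$.

Put $Z(\pi)=(V(\pi)-L)/W$ where $W>0$. Put $Z(\pi)=1$ at $\top$, and $Z(\pi)=0$ at $\bot$ and where $W=0$. Lemma 1 allows us to condition $V(\pi)(s)$ on the first action, by dominated convergence. Then (1) becomes

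$$Z(\pi)(s)=\sum_a\pi(a\mid s)\sum_{t\in\tilde S}\tilde p(t\mid s,a)\,Z(\pi[s,a,t])(t).\tag{3}$$

Thus $Z(\pi[\eta_n])(\sigma_n)$ is a martingale with values in $[0,1]$. Let $\varphi^\pi$ be its upper limit, which is almost surely its limit. Then

$$Z(\pi)(s)=\tilde E^\pi_s\varphi^\pi.\tag{4}$$

On a path beginning with $h$, the value of $\varphi^\pi$ is that of $\varphi^{\pi[h]}$ on the rest of the path.

**4. Excessive functions and the payoff at infinity.** Call $w:\tilde S\to[0,1]$ *excessive* if $\tilde P_aw(s)\le w(s)$ for all $s$ and $a$. For a bounded function $f$ write $f_\infty=\limsup f(\sigma_n)$. If $w$ is excessive, then $w(\sigma_n)$ is a supermartingale under every policy, and so converges almost surely to $w_\infty$. For an interval $D$ define

$$R_Dw(s)=\sup_\pi\tilde E^\pi_s\,[\,w_\infty;\ \varphi^\pi\in D\,].$$

LEMMA 3. *If $w$ is excessive, then $R_Dw$ is excessive and $R_Dw\le w$. For every $\pi$ and $s$, $(R_Dw)_\infty=w_\infty$ almost surely on $\{\varphi^\pi\in D\}$.*

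PROOF. The inequality holds because $w(\sigma_n)$ is a bounded supermartingale. To see that $R_Dw$ is excessive, use the policy $(a,\pi)$, where $\pi$ nearly attains the supremum at every state. Finally, conditioning on the history gives

$$R_Dw(\sigma_n)\ge\tilde E^\pi_s\,[\,w_\infty 1\{\varphi^\pi\in D\}\mid\eta_n\,],$$

and the right side tends almost surely to $w_\infty1\{\varphi^\pi\in D\}$. ∎

The next lemma carries the main force of Assumption A. If the controller could steer toward either a high or a low payoff without ever losing the other option, he could make the series of expected rewards oscillate.

LEMMA 4. *Let $0\le y<z\le1$. If $w$ is excessive and $R_{[z,1]}w=R_{[0,y]}w=w$, then $w=0$.*

PROOF. Suppose not. By homogeneity we may assume $\sup w=1$. Choose $\delta>0$ with $4\delta<z-y$, and a state $s$ with $w(s)>1-\delta$. From $\top$, from $\bot$, and from states where $W=0$, the variable $\varphi^\pi$ is a constant independent of $\pi$. The hypothesis forces $w=0$ at those states. Hence $s\in S$ and $W(s)>0$.

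Let $D_k=[z,1]$ for odd $k$ and $D_k=[0,y]$ for even $k$. Choose policies $\pi^k$ such that

$$\tilde E^{\pi^k}_t[\,w_\infty;\ \varphi^{\pi^k}\in D_k\,]\ge w(t)-\delta2^{-k}\qquad\text{for all }t.$$

Put $\pi_1=\pi^1$ and $n_0=0$. Given $\pi_k$, choose $n_k>n_{k-1}$ with

$$|V_{n_k}(\pi_k)(s)-V(\pi_k)(s)|\le1/k.$$

Let $\pi_{k+1}$ follow $\pi_k$ through time $n_k$ and then start $\pi^{k+1}$ afresh. The numbers $x_k=\tilde E^{\pi_k}_s[w_\infty;\varphi^{\pi_k}\in D_k]$ satisfy

$$x_{k+1}\ge\tilde E^{\pi_k}_sw(\sigma_{n_k+1})-\delta2^{-k-1}\ge x_k-\delta2^{-k-1}.$$

So $x_k>1-2\delta$ for all $k$. By (4), $Z(\pi_k)(s)\ge z-2\delta$ for odd $k$ and $Z(\pi_k)(s)\le y+2\delta$ for even $k$. Since $W(s)>0$, the sequence $V(\pi_k)(s)$ does not converge.

There is a policy $\pi$ which, for every $k$, agrees with $\pi_k$ through time $n_k$. It satisfies $V_{n_k}(\pi)(s)=V_{n_k}(\pi_k)(s)$. Thus $V_n(\pi)(s)$ does not converge, contrary to Assumption A. ∎

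LEMMA 5. *Let $0\le y<z\le1$. There is a countable family of nonnegative functions $m$ on $\tilde S$, with sum one, each a difference of two excessive functions. The family is divided into "low" and "high" functions in such a way that, for every $\pi$ and $s$, almost surely:*

(a) $\sum_m m_\infty=1$;

(b) *if $\varphi^\pi\ge z$, then $m_\infty=0$ for every low $m$;*

(c) *if $\varphi^\pi\le y$, then $m_\infty=0$ for every high $m$.*

PROOF. Define excessive functions $w^\xi$ by transfinite recursion, starting with $w^0=1$. At a limit ordinal take the infimum of the earlier functions. If $w^\xi\ne0$, then by Lemma 4 at least one of $R_{[z,1]}w^\xi$ and $R_{[0,y]}w^\xi$ differs from $w^\xi$. Take such a function as $w^{\xi+1}$. Call $m^\xi=w^\xi-w^{\xi+1}$ low if the first operator was used and high if the second was.

At each successor step, the value at some state drops past some rational number. No pair of a state and a rational can serve twice. The recursion therefore reaches $w^\gamma=0$ at a countable ordinal $\gamma$. Statements (b) and (c) follow from Lemma 3.

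Suppose that a nonincreasing family of reals $(x_\xi)_{\xi\le\gamma}$ satisfies $x_\lambda=\inf_{\xi<\lambda}x_\xi$ at limit ordinals. Transfinite induction then gives $x_0-x_\gamma=\sum_{\xi<\gamma}(x_\xi-x_{\xi+1})$. Applied to $w^\xi(t)$, this shows that $\sum m^\xi=1$.

To obtain (a) we check the same continuity for $w^\xi_\infty$. For a limit ordinal $\lambda\le\gamma$,

$$w^\lambda(\sigma_n)=\inf_{\xi<\lambda}w^\xi(\sigma_n)\ge\tilde E^\pi_s\Big[\inf_{\xi<\lambda}w^\xi_\infty\ \Big|\ \eta_n\Big].$$

Letting $n\to\infty$ gives $w^\lambda_\infty\ge\inf_{\xi<\lambda}w^\xi_\infty$ almost surely. The reverse inequality is trivial, and only countably many $\lambda$ are involved. ∎

THEOREM 6. *Under Assumption A there is a function $F:\tilde S\to[0,1]$ such that, for every policy $\pi$ and every $s\in S$, the sequence $F(\sigma_n)$ converges almost surely and*

$$V(\pi)(s)=L(s)+W(s)\,\tilde E^\pi_s\Big[\lim_nF(\sigma_n)\Big].$$

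PROOF. Let $\psi_{y,z}$ be the sum of the high functions of Lemma 5. The probability vectors $(m(\sigma_n))_m$ converge coordinatewise to a probability vector, by (a), and hence converge in $\ell^1$. So $\psi_{y,z}(\sigma_n)$ converges almost surely. Its limit is 1 on $\{\varphi^\pi\ge z\}$ and 0 on $\{\varphi^\pi\le y\}$.

Let $\psi_k$ be the average of $\psi_{y,z}$ over the $2^k$ pairs $(y,z)=(j2^{-k},(j+1)2^{-k})$. Then $\psi_k(\sigma_n)$ converges almost surely to a limit within $2^{-k}$ of $\varphi^\pi$.

Put $F_0=\psi_0$. Let $F_k(t)$ be the point nearest to $\psi_k(t)$ in the closed interval with center $F_{k-1}(t)$ and radius $3\cdot2^{-k}$. The $F_k$ take values in $[0,1]$ and converge uniformly to a function $F$. The limits of $\psi_k(\sigma_n)$ and $\psi_{k-1}(\sigma_n)$ differ by at most $3\cdot2^{-k}$, so by induction $F_k(\sigma_n)$ has the same limit as $\psi_k(\sigma_n)$. Hence $F(\sigma_n)\to\varphi^\pi$ almost surely, and (4) completes the proof. ∎

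From now on we write $\varphi=F_\infty$ in place of $\varphi^\pi$.

**5. The game has a value.** For bounded $f$ on $\tilde S$, let $Tf(s)$ be the value of the matrix game with entries $\tilde P_af(s)$, $a\in I_s\times J_s$. The operator $T$ is monotone, commutes with the addition of constants, and preserves bounded pointwise convergence. By backward induction, player I has a Markov strategy which guarantees $T^Nf$ in the $N$-stage game with terminal payoff $f$.

If functions $f_k(s,a)$ tend to zero pointwise and boundedly, then for each $n$ and $s$

$$\sup_\pi\tilde E^\pi_s|f_k(\sigma_n,\alpha_n)|\to0.\tag{5}$$

Indeed, the supremum is bounded by applying the operator $f\mapsto\max_a\tilde P_af$ to $\max_a|f_k(\cdot,a)|$ a total of $n-1$ times, and all these maxima are over finite sets.

Let $v=\inf_\nu\sup_\mu Z(\mu,\nu)$ be the normalized upper value. Each player can choose his continuation in (3) separately after each first stage, and so $Tv=v$.

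Keeping $v(\sigma_n)$ a submartingale is not enough for player I, since $\varphi$ may fall short of its limit. We therefore perturb $v$. Fix a family as in Lemma 5 for each rational pair $y<z$. Let $u_1,u_2,\dots$ list the functions $1-w$, where $w$ runs over the countably many excessive functions involved, and put $u_0=v$. For $0<\kappa\le\frac12$ define

$$Y=v+\kappa\sum_{l\ge0}2^{-l}u_l^2,\qquad\text{so that}\qquad v\le Y\le v+2\kappa.$$

If player I uses an optimal mixed action for $Tv(s)$, then the expected next value of each $u_l$ is at least $u_l(s)$. Since $u_l\ge0$, Jensen's inequality gives $TY\ge Y$. Hence $T^NY$ increases to a function $G\le v+2\kappa$ with $TG=G$.

A *trap* is a set of the form

$$B=\{t:\ m(t)>2b,\ \ v(t)>z+2b\},$$

where $m$ is a low function for a rational pair $y<z$, and $b>0$ is rational. There are countably many traps.

LEMMA 7. (a) *For every $\pi$ and $s$ the following holds almost surely. For each $x>\varphi$ there is a trap which contains $\sigma_n$ for all sufficiently large $n$ such that $v(\sigma_n)\ge x$.*

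(b) *For each trap $B$ there is $\gamma_B\in(0,1]$ such that $G\ge Y+\gamma_B$ on $B$.*

PROOF. (a) We may assume $x\le1$. Take rationals with $\varphi\le y<z<x$. By Lemma 5 (a) and (c), some low function $m$ for this pair has $m_\infty>0$. Choose $b$ with $2b<\min(m_\infty,x-z)$.

(b) Fix $s\in B$ and put

$$\rho(t)=\sum_{l\ge0}2^{-l}\,(u_l(t)-u_l(s))^2.$$

The function $m$ is a difference of two of the $u_l$. So there is $\rho_0\in(0,1]$, depending on $B$ but not on $s$, such that $\rho(t)<\rho_0$ implies $m(t)>b$ and $v(t)>z+b$. Start the process at $s$, and let $\theta$ be the first time that $\rho(\sigma_n)\ge\rho_0$.

Fix $\delta>0$. Before time $\theta$, let player II use optimal mixed actions for $TG$. At time $\theta$, let him switch to a strategy which holds the normalized payoff to at most $v(\sigma_\theta)+\delta$. By the definition of $v$, player I has a reply which earns at least $v(s)-\delta$. Consider this pair of strategies, and put $q=\tilde P(\theta<\infty)$.

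On $\{\theta=\infty\}$ we have $m_\infty\ge b$, and so $\varphi<z$ almost surely by Lemma 5 (b). Therefore

$$v(s)-\delta\le\tilde E[v(\sigma_\theta);\theta<\infty]+\delta+z(1-q).$$

Since $v(\sigma_n)>z+b$ for $n<\theta$, it follows that

$$\liminf_n\tilde E\,v(\sigma_{\theta\wedge n})\ge v(s)-2\delta+b(1-q).\tag{6}$$

Expanding the squares in $Y$ gives

$$Y(t)-Y(s)=(1+2\kappa v(s))\,(v(t)-v(s))+2\kappa\sum_{l\ge1}2^{-l}u_l(s)\,(u_l(t)-u_l(s))+\kappa\rho(t).$$

Set $t=\sigma_{\theta\wedge n}$ and take expectations. Player II's strategy ensures that $G(s)\ge\tilde EG(\sigma_{\theta\wedge n})\ge\tilde EY(\sigma_{\theta\wedge n})$. The middle term has nonnegative expectation, because $u_l(\sigma_n)$ is a submartingale for $l\ge1$. The coefficient of the first term lies in $[1,2]$. Letting $n\to\infty$ and using (6), we get

$$G(s)-Y(s)\ge b(1-q)-4\delta+\kappa\rho_0q\ge\min(b,\kappa\rho_0)-4\delta.$$

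As $\delta$ is arbitrary, we may take $\gamma_B=\min(b,\kappa\rho_0)$. ∎

THEOREM 8. *Let Assumption B hold, with $0<\beta\le1$. Then the game has a finite value:*

$$\sup_\mu\inf_\nu V(\mu,\nu)=\inf_\nu\sup_\mu V(\mu,\nu)=V^*.$$

*For each $\varepsilon>0$ there are Markov strategies $\mu^*$ and $\nu^*$ such that, at every initial state and for all $\mu$ and $\nu$,*

$$V(\mu^*,\nu)\ge V^*-\varepsilon W,\qquad V(\mu,\nu^*)\le V^*+\varepsilon W.$$

PROOF. Enumerate $S$ and put $n_1=1$. Given $n_k$, use (5) to choose $N_k\ge1$ such that

$$\tilde E^\pi_s\,(G-T^{N_k}Y)(\sigma_{n_k})\le2^{-k}$$

for every $\pi$ and each of the first $k$ states $s$. Put $n_{k+1}=n_k+N_k$. At times $n_k,\dots,n_{k+1}-1$, let $\mu^*$ follow an optimal Markov strategy for the $N_k$-stage game with terminal payoff $Y$.

Fix $\nu$ and $s$. Then

$$\tilde E[\,Y(\sigma_{n_{k+1}})\mid\eta_{n_k}]\ge T^{N_k}Y(\sigma_{n_k})\ge Y(\sigma_{n_k}).$$

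Since $Y$ is bounded, summing over $k$ and using the choice of $N_k$ gives $\sum_k\tilde E(G-Y)(\sigma_{n_k})<\infty$. By Lemma 7 (b), almost surely each trap contains $\sigma_{n_k}$ for only finitely many $k$. Lemma 7 (a) then gives $\varphi\ge\limsup_kv(\sigma_{n_k})$. By Fatou's lemma,

$$Z(\mu^*,\nu)(s)\ge\limsup_k\tilde E\,v(\sigma_{n_k})\ge Y(s)-2\kappa\ge v(s)-2\kappa.$$

Here $v$ is the upper value and $\kappa$ is arbitrarily small. So the value exists and equals $V^*=L+Wv$, and $\mu^*$ has the stated property when $2\kappa\le\varepsilon$. To obtain $\nu^*$, exchange the players and replace $r$ by $-r$, which leaves $W$ unchanged. ∎

**6. The near-optimality of stationary strategies.** Now let $\beta<1$. The strategy just constructed consults the time. We show that in a discounted model the states and actions supply a substitute for it. Write $S_+=\{s\in S:W(s)>0\}$.

LEMMA 9. *There are functions $d_c(s,a)$ with values in $[0,1]$, indexed by $c>0$, which tend to zero pointwise as $c\to\infty$ and have the following properties for every $\pi$ and every $s\in S_+$.*

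(a) *For each stopping time $\theta$, $\ \tilde E^\pi_s\sum_{n\ge\theta}d_c(\sigma_n,\alpha_n)\le\tilde P^\pi_s(\theta<\infty)$.*

(b) *For each $N$, $\ \tilde E^\pi_s\sum_{n\ge N}d_c(\sigma_n,\alpha_n)\le c\beta^{N-1}/W(s)$.*

(c) *If $s\in B\subset S_+$ and $\theta$ is the first time that $\sigma_n\notin B$, then*

$$\tilde E^\pi_s\sum_{n<\theta}d_c(\sigma_n,\alpha_n)\ge\min\{1,c/W(s)\}-\tilde P^\pi_s(\theta<\infty).$$

PROOF. Let $e_c=\min\{1,c/W\}$ on $S_+$ and $e_c=0$ elsewhere. For $s\in S_+$, (2) gives

$$\sum_{t\in S_+}\tilde p(t\mid s,a)/W(t)\le\beta/W(s).$$

Hence $e_c$ is excessive and $\tilde E^\pi_se_c(\sigma_N)\le c\beta^{N-1}/W(s)$. Let $\chi$ be the indicator of $\{\top,\bot\}$, and define

$$d_c(s,a)=\big[e_c(s)-\tilde P_a(e_c+\chi)(s)\big]^+.$$

States of $S\setminus S_+$ are never entered under $\tilde p$. So $\tilde P_a(e_c+\chi)\to1$ and $d_c\to0$.

Since $d_c\le e_c-\tilde P_ae_c$, the expected sum of $d_c$ from time $\theta$ onward is at most $\tilde E[e_c(\sigma_\theta);\theta<\infty]$. This proves (a) and (b). In (c) we have $\chi(\sigma_n)=0$ for $n<\theta$, so telescoping gives

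$$\tilde E\sum_{n<\theta\wedge N}d_c(\sigma_n,\alpha_n)\ge e_c(s)-\tilde E(e_c+\chi)(\sigma_{\theta\wedge N})\ge e_c(s)-\tilde P(\theta<\infty)-\tilde Ee_c(\sigma_N).$$

The last term tends to zero as $N\to\infty$. ∎

THEOREM 10. *Let Assumption B hold, with $\beta<1$. For every $\varepsilon>0$ and every finite set $S_0\subset S$ there are stationary strategies $\mu^*$ and $\nu^*$ such that, for all $s\in S_0$ and all $\mu$ and $\nu$,*

$$V(\mu^*,\nu)(s)\ge V^*(s)-\varepsilon,\qquad V(\mu,\nu^*)(s)\le V^*(s)+\varepsilon.$$

PROOF. By symmetry we need only construct $\mu^*$. We may assume $S_0\subset S_+$, since every strategy is optimal where $W=0$. We shall impose a charge on player I which lowers his value only slightly, but which makes it infinitely expensive to remain in a trap.

*The charge.* Let $B_1,B_2,\dots$ list each trap infinitely often, and write $\gamma_k=\gamma_{B_k}$. Every trap lies in $S_+$, because $G=Y$ at the absorbing states and $v=0$ where $W=0$.

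Put $n_1=1$. Given $n_k$, choose in turn $c_k\ge k$, then $n_k'>n_k$, then $N_k\ge1$, and put $n_{k+1}=n_k'+N_k$. Write $d_k$ for $d_{c_k}$. By (5) and Lemma 9 (b), the choices can be made so that each of

$$\tilde E^\pi_s\sum_{n<n_k}d_k(\sigma_n,\alpha_n),\qquad \tilde E^\pi_s\sum_{n\ge n_k'}d_k(\sigma_n,\alpha_n),\qquad \tilde E^\pi_s\sum_{n<n_k'}(G-T^{N_k}Y)(\sigma_n)\tag{7}$$

is at most $\kappa2^{-k}$, for all $\pi$ and all $s\in S_0$. We also take $c_k$ so large that $d_k\le2^{-k}$ at the first $k$ state-action pairs in a fixed enumeration. Then

$$C(s,a)=\sum_k\gamma_k1_{B_k}(s)\,d_k(s,a)$$

is finite everywhere.

*The charge costs little.* Let $\theta_k$ be the first $n$ in $[n_k,n_k')$ with $\sigma_n\in B_k$, and let $\theta_k=\infty$ if there is none. Consider the following auxiliary strategy of player I. From each finite $\theta_k$ he plays optimally in the $N_k$-stage game with terminal payoff $Y$, finishing before time $n_{k+1}$. At all other times he uses an optimal mixed action for $TY$.

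Fix $s\in S_0$ and any strategy of player II. Using $TY\ge Y$, Lemma 7 (b) and the third bound in (7), we have

$$\tilde EY(\sigma_{n_{k+1}})-\tilde EY(\sigma_{n_k})\ge\tilde E\big[(T^{N_k}Y-Y)(\sigma_{\theta_k});\theta_k<\infty\big]\ge\gamma_k\tilde P(\theta_k<\infty)-\kappa2^{-k}.$$

By Lemma 9 (a) and the first two bounds in (7), the $k$th term of $C$ has expected total at most $\gamma_k\tilde P(\theta_k<\infty)+2\kappa2^{-k}$. If $k\ge K$, its expected total before time $n_K$ is at most $\kappa2^{-k}$. Summing these estimates and using $v\le Y\le v+2\kappa$, we obtain for every $K$

$$\tilde E\Big[v(\sigma_{n_K})-\sum_{n<n_K}C(\sigma_n,\alpha_n)\Big]\ge v(s)-5\kappa.\tag{8}$$

*The stationary strategy.* Write val for the value of a matrix indexed by $a\in I_s\times J_s$. Put $g_0=v$ and

$$g_{N+1}(s)=\max\big\{0,\ \operatorname{val}\,[\tilde P_ag_N(s)-C(s,a)]\big\}.$$

Since $Tv=v$ and $C\ge0$, the $g_N$ decrease to a function $g$ with $0\le g\le v$ and

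$$g(s)=\max\big\{0,\ \operatorname{val}\,[\tilde P_ag(s)-C(s,a)]\big\}.\tag{9}$$

By backward induction, player II can hold the left side of (8) to at most $g_{n_K-1}(s)$. Hence $g\ge v-5\kappa$ on $S_0$.

Let $\mu^*$ use at each state an optimal mixed action for the matrix in (9). From any initial state and against any $\nu$, the sequence $g(\sigma_n)$ is a submartingale with values in $[0,1]$. When $g(\sigma_n)>0$, its conditional expected increment is at least the conditional expected charge. Therefore

$$\tilde E\sum_n1\{g(\sigma_n)>0\}\,C(\sigma_n,\alpha_n)\le1.$$

Let $B$ be a trap and put $B^+=B\cap\{g>0\}$. Start the process at $t\in B^+$, and let $\theta$ be the time at which it leaves $B^+$. Lemma 9 (c) gives

$$\gamma_B\sum_{k:B_k=B}\big[\min\{1,c_k/W(t)\}-\tilde P(\theta<\infty)\big]^+\le1.$$

The sum has infinitely many terms and $c_k\to\infty$, so $\tilde P(\theta<\infty)=1$. Because $\mu^*$ is stationary, this applies after every history. Thus, almost surely, there is no trap $B$ such that the path eventually stays in $B^+$.

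On the event $\{\varphi<g_\infty\}$, choose $x$ strictly between the two. Then $v(\sigma_n)\ge g(\sigma_n)\ge x>0$ for large $n$, and by Lemma 7 (a) the path eventually stays in some $B^+$. This event is therefore null. For $s\in S_0$ we conclude that

$$Z(\mu^*,\nu)(s)=\tilde E\varphi\ge\tilde Eg_\infty\ge g(s)\ge v(s)-5\kappa.$$

It remains to take $\kappa$ with $5\kappa\max_{S_0}W\le\varepsilon$. ∎

**7. Additional remarks.** For $s\in S_+$, (2) gives

$$\tilde P^\pi_s(\sigma_n\in S)=\beta^{n-1}E^\pi_sW(\sigma_n)/W(s).$$

Under Harrison's conditions $W$ is bounded and this probability tends to zero. It also tends to zero under the usual weighted-norm contraction conditions. In those cases the reduced process is absorbed, $\varphi=v_\infty$, and stationary strategies which are optimal in the matrices defining $Tv$ are exactly optimal. The contraction theory thus falls within the case where nothing is paid at infinity.

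Theorem 6 has a converse. Suppose that $F$ is bounded and that $F(\sigma_n)$ converges almost surely under every policy, for some law of motion $\tilde p$. The rewards $\tilde P_aF-F$ then satisfy Assumption A with $\beta=1$, and their return is $\tilde E F_\infty-F$. For $\beta<1$, adjoin a counter $n$ to the state and multiply the reward by $\beta^{-n}$.

Four examples mark the limits of the results.

*The law of motion must be changed.* Consider one player, with states $(n,j)$ for $n\ge0$ and $j\in\{*,0,1,\dots\}$. At each transition the system passes with probability $\frac12$ to an absorbing state with one action and zero reward. Otherwise $n$ increases by one and $j$ is determined by the action:

- "Wait" keeps $j$ and earns nothing.
- "Move" at $(n,*)$ sets $j=n$ and earns nothing.
- "Move" at $(n,j)$ with $j\ge1$ lowers $j$ by one and earns $(-1)^j(2/\beta)^n$.

From $(0,*)$ each move of the last kind contributes $(-1)^j$ to the return. So the $V_n$ of non-randomized policies are bounded by one and are eventually constant. From other initial states the same is true up to a constant factor, and hence Assumption A holds.

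Suppose that some function $\Psi$ of the play were integrable with $E^\pi\Psi=V(\pi)(0,*)$ for every $\pi$. Absorption is certain, so for a fixed sequence of actions $E^\pi\Psi$ is a series $\sum_n2^{-n}\Psi_n(a_1,\dots,a_n)$. Make the first move at $(N,*)$. Before each further move, wait until the partial sum of this series is within $\frac14$ of the return from waiting forever. Successive such returns differ by one, so $E^\pi|\Psi|\ge N/2$. A mixture over $N$ makes $\Psi$ non-integrable, a contradiction. In particular, no absolutely convergent system of rewards produces the same returns under $p$.

*Optimal strategies need not exist.* Let one player pass through states $1,2,\dots$, earning nothing unless he stops. Stopping in state $n$ earns $(1-1/n)\beta^{1-n}$. The value at state 1 is one, and it is not attained.

*Convergence cannot be dropped.* Let each player choose 1 or 2 at the first stage, after which the motion is deterministic. Choose the rewards so that the discounted partial sums are $1,0,1,0,\dots$ after $(1,1)$, are $0,1,0,1,\dots$ after $(2,2)$, and vanish otherwise. If the players choose 1 with probabilities $x$ and $y$, then

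$$\limsup V_n=\max\{xy,\ (1-x)(1-y)\}.$$

The lower value is $\frac14$ and the upper value is $\frac12$. Changing signs and exchanging the players gives an example for $\liminf V_n$.

*Theorem 10 fails for $\beta=1$.* We adapt a game used by Nowak and Raghavan [13]. In state $k\ge1$, player I stops or continues while player II chooses up or down. Stopping ends the game, with reward 1 against up and 0 against down. Continuing leads to $k+1$ or $k-1$ accordingly. State 0 pays 1 and ends the game. Play begins on a separate chain $1',2',\dots$. At $k'$, player II either advances along the chain or enters state $k$ with reward $-1$. All other rewards are zero, so Assumption B holds.

After entry at $k$, let player I stop with a constant probability $q$ at each stage. The number of downs exceeds the number of ups by at most $k$, so he receives the reward 1 with probability at least $(1-qk)/2$. Choosing $q$ according to $k$ shows that the value at $1'$ is at least $-\frac12$.

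Now let $q_k$ be the stopping probabilities of a stationary strategy. Player II enters at a large $k$, and always plays up if $\sum q_k<\infty$ and always down otherwise. The payoff tends to $-1$ as $k\to\infty$. For positive results on stationary strategies in undiscounted recursive games, see Secchi [16].

We have not decided whether, for $\beta<1$, one stationary strategy can meet the bound of Theorem 8 at all initial states at once. Models with infinite returns or uncountable state spaces are not covered by the proofs given here.
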